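# Crossing 1 − 1/e for Online Capacitated Coverage Maximization with Large Capacities through Recycling and Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Online Capacitated Coverage Maximization* under known i.i.d. arrivals. The parameters are the capacity $b$ of the offline agents and the largest number $\Delta$ of online types covering one feature. The best previous competitive ratio, due to Xu (2024), tends to $(1-e^{-\tau})/\tau$ with $\tau=1-e^{-\Delta}$, and stays $\Omega(b^{-1/2})$ below this limit. We give two polynomial-time policies that together exceed the limit for every $\Delta$ once $b$ is above an absolute constant. For unrestricted $\Delta$ the ratio is
$$1-\frac1e+\Big(\frac12-\frac1{4\pi}-o(1)\Big)\frac1{eb},$$
and the constant $\frac12-\frac1{4\pi}$ is optimal against the benchmark linear program. More generally, we find the optimal second-order term whenever $b$ and $\Delta$ both grow. For each fixed $\Delta$ we raise the limit itself, for example from 0.669 to about 0.784 when $\Delta=2$. We do not improve the bound 0.602 for the worst small capacity.

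## 1. Introduction

A crowdsourcing platform knows its tasks in advance but meets its workers one at a time. Each task can pay only a limited number of workers, and its value depends on which of its required skills they cover. Xu (2023; 2024) modeled this as *Online Capacitated Coverage Maximization* (**OCCM**).

Without capacities, the best ratio achievable in polynomial time is $1-1/e$ unless NP = RP (Kapralov et al., 2013). With capacity $b$, the known policies lose a further $\Theta(b^{-1/2})$, because the number of workers sent to a task fluctuates by about $\sqrt b$. Against the benchmark linear program, a loss of this order is unavoidable for linear objectives. We show that for coverage it can be more than recovered.

### 1.1. Main Model

The input is a bipartite graph $(I,J,E)$ of tasks and worker types. Task $i$ has an integer capacity $b_i$. We write $b=\min_i b_i$ and $\bar b=\max_i b_i$, and call the capacities *uniform* if $b=\bar b$.

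Each task-skill pair $\lambda=(i,k)$ has a weight $w_\lambda\ge0$ and a set $\mathcal N_\lambda$ of neighbors of $i$ that have skill $k$. The weight is earned if $i$ receives a worker whose type is in $\mathcal N_\lambda$. Put $\Delta=\max_\lambda|\mathcal N_\lambda|$ and $\tau=1-e^{-\Delta}$.

**Arrivals.** As in (Xu, 2024), arrival rates are integral and normalized to one. In each of $T=|J|\gg\bar b$ rounds an independent uniform type arrives. It must at once be rejected or assigned to one neighboring task with spare capacity. All ratios are stated for $T\to\infty$.

### 1.2. Preliminaries

**Competitive Ratio (CR).** A policy has CR $\rho$ if on every instance its expected value is at least $\rho$ times that of the clairvoyant optimum OPT.

**Poisson Arrivals.** We work with independent rate-one Poisson processes on $[0,1]$, one for each type.

**Lemma 1.** *A policy with CR $\rho$ under Poisson arrivals yields one with CR $\rho-T^{-1/2}$ over $T$ rounds.*

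*Proof.* Let $V(n)$ be the expected optimum with $n$ arrivals. If each worker of an allocation is kept with probability $p$, at least a $p$ fraction of the value remains in expectation. Hence $V(n)/n$ is non-increasing, while $V(n)$ is non-decreasing.

Draw $N\sim\mathrm{Pois}(T)$ and $N$ sorted uniform times. If $N\le T$, run the policy on the first $N$ workers. Otherwise insert $N-T$ simulated workers at uniformly random positions. Discarding these costs at most
$$\mathsf E[(1-T/N)^+V(N)]\le V(T)\,\mathsf E(N-T)^+/T\le V(T)/(2\sqrt T).$$
Also $\mathsf EV(N)\ge V(T)\,\mathsf E\min(1,N/T)\ge(1-1/(2\sqrt T))V(T)$. ☐

**Benchmark Linear Programs.** The following LP bounds OPT from above (Xu, 2024, Lemma 1):
$$\max\sum_\lambda w_\lambda y_\lambda\quad\text{s.t.}\quad y_\lambda\le\min\Big(\tau,\sum_{j\in\mathcal N_\lambda}x_{ij}\Big),\quad\sum_jx_{ij}\le b_i,\quad\sum_ix_{ij}\le1,\quad0\le x_{ij}\le1-\tfrac1e.\tag{1}$$
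Here $x_{ij}=0$ off $E$. Since OPT gives a task at most one worker of each type, the bound remains valid after adding
$$\sum_{i\in S}x_{ij}\le\mathsf E\min(|S|,\mathrm{Pois}(1))\qquad\forall j\in J,\ S\subseteq I.\tag{2}$$
We call the resulting program LP⁺. Constraints (2) are those of the truncated LP of Aouad & Ma (2023), and they can be separated by sorting.

### 1.3. Overview of Algorithms and Techniques

Under independent sampling with no capacity, a skill of LP mass one is missed with probability $1/e$. Three effects change this probability to first order.

1. Avoiding repeated types at a task lowers it by a fraction of at least $1/(2\Delta)$.
2. Giving a task exactly $b$ samples, instead of a Poisson number, lowers it by a fraction $1/(2b)$.
3. Workers may run short. If $d$ tasks share a type equally, their fluctuations partly cancel, and the expected shortage is only $1/\sqrt{2\pi bd}$.

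The shortage is large only where LP values are large, and there the first effect is large too.

**The Policy LIST (Section 2)** uses only the first effect. It sends successive workers of a type to distinct tasks.

**The Policy RP (Section 3)** uses the first two effects to pay for the third. A long first phase *recycles* repeated types while keeping the task loads nearly independent. In a short second phase, every task asks for exactly its missing number of workers. A *price* on each type rations these requests, so that each edge bears a share of the shortage that it can afford.

### 1.4. Comparison against the Work of (Xu, 2023; 2024)

Xu (2023) proved a CR of 0.580 by independent sampling. Xu (2024, Theorem 2) added boosting and attenuation, and gave for uniform capacities the ratio
$$\eta(\tau,b)=\int_0^{h(1)}e^{-\tau u}\Pr[\mathrm{Pois}((b-\tau)u)<b]\,du\ \ge0.602,\tag{3}$$
where $h(0)=0$ and $1/h'=1-\frac1e+\frac1e\Pr[\mathrm{Pois}(bh)<b]$. We know of no later improvement.

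Both analyses treat the workers sent to a task as a Poisson stream, and the second chooses its boost as if every edge had the largest possible LP value. RP instead sets each edge's gain against that edge's own loss. It needs no Monte Carlo estimates.

### 1.5. Main Contributions

Unless $\Delta$ is declared fixed, all asymptotic notation hides absolute constants only. Both policies run in polynomial time. Let
$$\rho(\Delta)=\frac{1-(1-\tau/\Delta)^\Delta}{\tau}.$$

**Theorem 1.** *[Section 2] LIST earns at least $\big(1-\sqrt{\ln b/b}\big)\big(1-1/\sqrt b\big)\rho(\Delta)$ times the value of LP⁺.*

*Table 1. Competitive ratios as $b\to\infty$, rounded to three decimals.*

| $\Delta$ | 1 | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|---|
| (Xu, 2024) | 0.741 | 0.669 | 0.646 | 0.637 | 0.634 | $1-1/e+\Theta(e^{-\Delta})$ |
| Theorem 1 | 1 | 0.784 | 0.717 | 0.688 | 0.674 | $1-1/e+\Theta(1/\Delta)$ |

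**Remarks on Theorem 1.** A solution of LP (1) multiplied by $2-3/e=\mathsf E\min(2,\mathrm{Pois}(1))$ satisfies (2). So for $\Delta=1$ and $b\to\infty$, LIST earns a fraction $2-3/e\approx0.896$ of LP (1). This meets the upper bound of (Xu, 2024, Theorem 4) and closes the gap between 0.741 and 0.896 left there.

The next theorem is our main result.

**Theorem 2.** *[Section 3 and Appendix A] Let $M=\min(\Delta,2\pi b)$ exceed a sufficiently large absolute constant. Then RP earns at least the following fraction of LP (1):*
$$1-\frac1e+\frac1e\Big(\frac1{2\bar b}+\frac1{2M}-\frac1{\sqrt{2\pi bM}}\Big)-O(M^{-26/25}).$$

**Remarks on Theorem 2.** For uniform capacities the bracket equals
$$G(b,M):=\frac1{2b}+\frac1{2M}-\frac1{\sqrt{2\pi bM}}\ \ge\ 0.3\Big(\frac1b+\frac1M\Big),$$
where the inequality is AM–GM. If $\Delta\ge2\pi b$, then $G=(\frac12-\frac1{4\pi})/b$. For arbitrary capacities the bracket is at least $-1/(4\pi b)$.

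**Theorem 3.** *[Appendix B] There is an absolute constant $b_0$ such that, for every uniform capacity $b\ge b_0$ and every $\Delta$, one of LIST and RP has*
$$\mathrm{CR}>\frac{1-e^{-\tau}}\tau\ge\eta(\tau,b)+\Omega(b^{-1/2}).$$
*In particular, its CR exceeds $1-1/e$.*

**Remarks on Theorem 3.** Our proof gives a very large $b_0$. It does not cover the small capacities at which $\eta$ takes its minimum.

**Theorem 4.** *[Appendix C] Consider uniform capacity $b$ and instances with $|\mathcal N_\lambda|\le\Delta$ for all $\lambda$.*

1. *For fixed $\Delta$ and $b\to\infty$, no policy guarantees more than a $\rho(\Delta)+o(1)$ fraction of LP⁺.*
2. *No policy guarantees more than a $1-1/e+G(b,M)/e+O(M^{-2})$ fraction of LP (1).*

**Remarks on Theorem 4.** These bounds are relative to the LPs and hold regardless of running time. They match Theorem 1 in the limit, and Theorem 2 for uniform capacities up to its error term.

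**Other Related Work.** The factor $1-(1-1/\Delta)^\Delta$ for offline coverage is due to Ageev & Sviridenko (2004). Sending successive arrivals of a type to different neighbors goes back to Feldman et al. (2009). Theorem 1 is a short combination of these ideas with the lossless rounding of Aouad & Ma (2023).

In RP, requesting at the rate "remaining capacity over remaining time" is the re-solving rule of revenue management (Jasin & Kumar, 2012). Cancellation of fluctuations across neighbors underlies the results for regular graphs of Bahmani & Kapralov (2010) and Cohen & Wajc (2018). Closing a slot without filling it resembles the marking step of the latter.

For one cardinality constraint in the secretary model, Abdi et al. (2026) obtain $1-1/e-O(\log b/\sqrt b)$. Udwani and Wajc proved an information-theoretic upper bound for uncapacitated coverage under known i.i.d. arrivals; see (Esfandiari & Hajiaghayi, 2026, Section 9.3).

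## 2. A List-Based Policy: LIST

Suppose the $r$-th worker of type $j$ is offered to the $r$-th task of a list. That task gets an offer with probability $\Pr[\mathrm{Pois}(1)\ge r]$. Over all lists, these vectors are the vertices of the base polytope of the polymatroid (2). So every nonnegative vector satisfying (2) is dominated by a mixture of them (Edmonds, 1970). Dropping offers at random then gives exactly the desired probabilities. Aouad & Ma (2023) give a polynomial-time rounding of this kind.

> **Algorithm 1: LIST**
>
> **Offline Phase.** Solve LP⁺ for $(x,y)$ and put $\beta=\sqrt{\ln b/b}$. Independently for each type $j$, draw a list under which each task $i$ is offered $j$ with probability $(1-\beta)x_{ij}$.
>
> **Online Phase.** Follow the lists. Task $i$ accepts its first $b_i$ offers.

*Proof of Theorem 1.* Fix $\lambda=(i,k)$. Offers of different types are independent. By AM–GM, some type in $\mathcal N_\lambda$ is offered to $i$ with probability at least $f((1-\beta)y_\lambda)$, where $f(u)=1-(1-u/\Delta)^\Delta$. Since $f$ is concave and $y_\lambda\le\tau$, this is at least $(1-\beta)\rho(\Delta)y_\lambda$.

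Condition on $j$ being the offered type of smallest index in $\mathcal N_\lambda$. The other offers to $i$ remain independent, with total mean at most $(1-\beta)b_i$. By the Chernoff bound, they number at least $b_i$ with probability at most $e^{-\beta^2b_i/2}\le b^{-1/2}$. Otherwise $j$ is accepted. Sum over $\lambda$. ☐

## 3. An Adaptive Policy with Recycling and Pricing: RP

Set
$$m=(1-M^{-1/25})M,\qquad\varepsilon=m^{-1/12},\qquad t_0=1-\varepsilon.$$
Thus $\varepsilon$ is small and $1/b=O(1/m)=O(\varepsilon^{12})$.

**Padding.** Let $(x,y)$ solve LP (1). We may assume
$$\sum_ix_{ij}=1\quad\forall j,\qquad\sum_jx_{ij}=b_i\quad\forall i.$$
To arrange this, give the slack of each type to a new dummy task of capacity $b$. The total slack of all tasks is then an integer $n'$. If $n'>0$, add $n'$ dummy types, each filling a $1/n'$ fraction of every task's slack. The policy simulates their arrivals. Real edges keep their values, so they still satisfy $x_{ij}\le1-1/e$.

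**Recycling rates.** Define
$$\mu_{ij}=t_0^2\min(x_{ij},\varepsilon),\quad\delta_{ij}=\mathsf E(\mathrm{Pois}(\mu_{ij})-1)^+,\quad\delta_j=\sum_i\delta_{ij},\quad\nu_{ij}=(t_0-\delta_j)x_{ij}-\mu_{ij}+\delta_{ij}.$$

**Prices.** At time $t\in[t_0,1)$, task $i$ has $R_i(t)$ open *slots*. Put
$$U_i(t)=\frac{R_i(t)}{b_i(1-t)},\qquad\omega_{ij}=x_{ij}+\frac1m.$$
The price $p_j(t)$ is the smallest $p\ge0$ with
$$\sum_i\frac{x_{ij}U_i(t)}{1+\omega_{ij}p}\le1.\tag{4}$$

> **Algorithm 2: RP**
>
> **Offline Phase.** Solve LP (1) and pad the solution.
>
> **Online Phase I ($t\le t_0$).** When a worker of type $j$ arrives:
>
> 1. *Address* it to one task. Task $i$ is chosen with a *mark* with probability $\mu_{ij}/t_0$, and without a mark with probability $\nu_{ij}/t_0$.
> 2. If it is marked and an earlier marked worker of type $j$ had the same addressee, *recycle* it: offer it to a task drawn independently from $(x_{ij})_i$. Otherwise offer it to its addressee.
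>
> Task $i$ accepts its first $b_i$ offers. If it receives $N_i$ offers in all, it opens $R_i(t_0)=(b_i-N_i)^+$ slots.
>
> **Online Phase II ($t>t_0$).**
>
> 1. Assign an arriving worker of type $j$ to task $i$ with probability $x_{ij}U_i/(1+\omega_{ij}p_j)$. This closes one slot of $i$ with *label* $j$.
> 2. For each $(i,j)$, run an internal clock of rate $x_{ij}U_i\cdot\omega_{ij}p_j/(1+\omega_{ij}p_j)$. When it rings, close one slot of $i$ with label $j$ and no worker. Such a slot is *lost*.

Assignments that involve a dummy, or that repeat a type at a task, use capacity but are not carried out.

**Lemma 2.** *RP is valid, and*
$$(1-2\varepsilon)x_{ij}\le\mu_{ij}+\nu_{ij}\le x_{ij}.\tag{5}$$
*Given Phase I, the slots close at independent uniform times in $(t_0,1)$ and receive independent labels. A slot of task $i$ has label $j$ with probability $x_{ij}/b_i$.*

*Proof.* We have $\delta_{ij}=\mu_{ij}-1+e^{-\mu_{ij}}\le\mu_{ij}^2/2\le\varepsilon t_0x_{ij}/2$, so $\delta_j\le\varepsilon t_0/2$. This gives $\nu_{ij}\ge0$ and (5). Also $\sum_i(\mu_{ij}+\nu_{ij})=t_0$, so Phase I is well defined. Phase II is well defined by (4). Task $i$ takes at most $\min(N_i,b_i)+(b_i-N_i)^+=b_i$ workers.

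Adding the two ways of closing a slot, task $i$ closes one with label $j$ at rate
$$x_{ij}U_i=\frac{x_{ij}}{b_i}\cdot\frac{R_i(t)}{1-t}.$$
The prices cancel, and no two slots close together. These are the transition rates of independent slots with hazard rate $1/(1-t)$ and independent labels. ☐

## 4. Conclusions and Future Work

For large uniform capacities, OCCM admits a ratio above $1-1/e$, and we determined the best second-order term against LP (1). The main open question is whether $1-1/e$ is achievable for every capacity. Two narrower questions are whether the $O(1/b)$ deficit for widely different capacities can be removed, and whether the results extend to non-integral arrival rates.

## A. Proof of Theorem 2

### A.1. Offers in Phase I

Let $N_{ij}$ count the offers of type $j$ to task $i$ in Phase I. Let $D_{ij}$ count the recycled workers of type $j$ that were addressed to $i$. The $D_{ij}$ are independent, each distributed as $(\mathrm{Pois}(\mu_{ij})-1)^+$. Offers of different types are independent as well. Define
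$$\gamma(x)=x^2\ \text{ for }x\le\varepsilon,\qquad\gamma(x)=\varepsilon^2/5\ \text{ for }x>\varepsilon.$$

**Lemma 3.**

1. $\mathsf EN_{ij}=t_0x_{ij}$.
2. *For a real edge,* $\ln\Pr[N_{ij}=0]\le-t_0x_{ij}-(1-O(\varepsilon))\gamma(x_{ij})/2$.
3. *For $z\in[0,1]$,* $\ln\mathsf E(1+z)^{N_{ij}}\le(t_0z+2\varepsilon z^2)x_{ij}$.
4. *Both $\Pr[N_i\ge b_i]$ and the $L^2$ norm of $(N_i-b_i)^+$ are $O(b^{-2})$.*

*Proof.* In (1)–(3) we drop the index $j$ from $x,\mu,\nu,\delta,D$.

(1) The mean is $\mu_i+\nu_i-\delta_i+x_i\delta=t_0x_i$.

(2) We have $\Pr[N_{ij}=0]=e^{-\mu_i-\nu_i}\prod_{k\ne i}\mathsf E(1-x_i)^{D_k}$. Since $\binom{(n-1)^+}2\le\binom n3$, the Bonferroni inequality gives
$$\mathsf E(1-x_i)^{D_k}\le1-x_i\delta_k+x_i^2\mu_k^3/6.$$
Using $\sum_{k\ne i}\mu_k^3\le\varepsilon^2(1-x_i)$, we obtain
$$\ln\Pr[N_{ij}=0]\le-t_0x_i-(1-x_i)\big(\delta_i-x_i^2\varepsilon^2/6\big).$$
Now $\delta_i=(1-O(\varepsilon))\min(x_i,\varepsilon)^2/2$, which settles the case $x_i\le\varepsilon$. If $\varepsilon<x_i\le1-1/e$, the last product is at least $(1/3-O(\varepsilon))\varepsilon^2/e\ge\varepsilon^2/10$.

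(3) Write $N_{ij}=\mathrm{Pois}(\nu_i)+\sum_kY_k$, where $Y_k$ counts the offers to $i$ among marked workers addressed to $k$. The terms are independent. The variable $Y_i$ is stochastically dominated by $\mathrm{Pois}(\mu_i)$, and $Y_k$ by $\mathrm{Pois}(\mu_kx_i)$ for $k\ne i$.

For integers $n\ge0$ we have $(1+z)^n\le1+zn+z^2(2^n-1-n)$. The function $2^n-1-n$ is non-decreasing, and its mean under $\mathrm{Pois}(u)$ is $e^u-1-u\le u^2$ for $u\le1$. The claim follows from (1) and $\mu_i^2+x_i^2\sum_k\mu_k^2\le2\varepsilon x_i$.

(4) Sum (3) over $j$ with $z=\varepsilon\le1/8$. Markov's inequality gives
$$\Pr[N_i\ge b_i+r]\le(1+\varepsilon)^{-r}e^{-\varepsilon^2b_i/4}\qquad(r\ge0).$$
Finally use $\varepsilon\ge(2\pi b)^{-1/12}$. ☐

### A.2. Fluctuations of the Demand

From now on, fix a real task $i$ and a set $A$ of its real neighbors with
$$q:=\sum_{j\in A}x_{ij}\in(0,2].$$
The index $k$ ranges over all tasks. Let $\mathcal E$ be the event that no worker with type in $A$ is addressed to $i$ in Phase I. By (5),
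$$e^{-2}\le\Pr[\mathcal E]\le(1+O(\varepsilon))e^{-q}.\tag{6}$$
In Sections A.2 and A.3, probabilities, expectations and $L^2$ norms $\|\cdot\|_2$ are conditional on $\mathcal E$. This conditioning just deletes some of the independent Poisson streams of addressed workers.

Put $\xi_k(t)=U_k(t)-1$. For a nonnegative vector $c$ indexed by tasks, write
$$|c|^2=\sum_kc_k^2,\qquad|c|_*^2=|c|^2+\frac1m\Big(\sum_kc_k\Big)^2.$$

**Lemma 4.** *For $t\in(t_0,1)$ we have $\mathsf EU_k(t)\le2$ and*
$$\Big\|\sum_kc_k\xi_k(t)\Big\|_2\le\sigma(t)|c|_*,\qquad\sigma(t):=\frac{C_0}{\sqrt b}\Big(\frac1\varepsilon+\frac1{\sqrt{1-t}}\Big),\tag{7}$$
$$\mathsf E\Big(\sum_kc_k\xi_k(t)\Big)^+\le\frac{|c|}{\varepsilon\sqrt{2\pi b}}+O\Big(\frac{|c|_*}{\sqrt{b(1-t)}}\Big),\tag{8}$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $a_k=c_k/b_k$, so that $\sum_ka_k^2b_k\le|c|^2/b$ and $\max_ka_k\le|c|/b$. Since $R_k(t_0)=b_k-N_k+(N_k-b_k)^+$,
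$$\sum_kc_k\xi_k(t)=\frac1\varepsilon\sum_ka_k(t_0b_k-N_k)+\frac1\varepsilon\sum_ka_k(N_k-b_k)^++\sum_kc_k\big(U_k(t)-U_k(t_0)\big).\tag{9}$$
Call a term *minor* if its $L^2$ norm is $O(|c|_*/\sqrt{b(1-t)})$. The second term of (9) is minor by Lemma 3(4), (6) and $\sum_kc_k\le\sqrt m\,|c|_*$.

Conditioning on $\mathcal E$ can only lower each mean $\mathsf EN_k$ from its unconditional value $t_0b_k$. The decreases add up to the expected number of deleted workers, which is at most 2. Hence $\mathsf EU_k(t_0)\le1+O(1/(\varepsilon b))\le2$.

Given Phase I, the $R_k(t)$ are independent binomials with $R_k(t_0)$ trials and success probability $(1-t)/\varepsilon$. So $U_k(t)$ has conditional mean $U_k(t_0)$ and conditional variance at most $U_k(t_0)/(b(1-t))$. This proves $\mathsf EU_k(t)\le2$ and shows that the third term of (9) is minor.

For the first term, write $\sum_ka_kN_k=P-P'+P''$. Here $P=\sum_ka_k\Pi_k$, where $\Pi_k$ counts the workers addressed to $k$. The sum $P'=\sum_{k,j}a_kD_{kj}$ removes the recycled workers, and $P''$ adds them at their new tasks.

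The $\Pi_k$ are independent Poisson variables with means at most $b_k$, by (5). So $\operatorname{Var}P\le|c|^2/b$.

Since $((n-1)^+)^2\le n(n-1)$, we have $\mathsf ED_{kj}^2\le\mu_{kj}^2\le\varepsilon x_{kj}$. So $\operatorname{Var}P'\le\varepsilon|c|^2/b$.

The number of recycled workers of type $j$ has mean and variance at most $\varepsilon$. Each contributes $a_k$ to $P''$ with probability $x_{kj}$, independently. Type $j$ therefore contributes variance at most $\varepsilon\sum_kx_{kj}a_k^2$, and $\operatorname{Var}P''\le\varepsilon|c|^2/b$.

Finally, the mean of $\sum_ka_k(t_0b_k-N_k)$ lies in $[0,2|c|/b]$. As $1-t\le\varepsilon$, these bounds give
$$\sum_kc_k\xi_k(t)=\frac{\mathsf EP-P}\varepsilon+\text{minor terms}.$$
This proves (7).

For (8) we use the mean central limit theorem (Goldstein, 2010). It says that a sum of independent centered variables $Z_\ell$ of total variance $V>0$ is within $L^1$-Wasserstein distance $\sum_\ell\mathsf E|Z_\ell|^3/V$ of the centered normal law with variance $V$. Split each $\Pi_k$ into $n$ i.i.d. Poisson parts and let $n\to\infty$. The distance bound for $\mathsf EP-P$ tends to
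$$\frac{\sum_ka_k^3\,\mathsf E\Pi_k}{\sum_ka_k^2\,\mathsf E\Pi_k}\le\frac{|c|}b.$$
Thus $\mathsf E(\mathsf EP-P)^+\le|c|/\sqrt{2\pi b}+|c|/b$, which also holds trivially if $\operatorname{Var}P=0$. This gives (8). ☐

### A.3. The Cost of Rationing

Put $\alpha=\sqrt{m/(2\pi b)}\le1$.

**Lemma 5.** *For $j\in A$, the expected number of slots of $i$ that are lost with label $j$ is at most*
$$\big(\alpha/2+O(\sqrt\varepsilon)\big)\big(\gamma(x_{ij})+x_{ij}/m\big).$$

*Proof.* Drop the index $j$. Let
$$s=\sum_kx_k^2,\qquad W=\sum_kx_k\omega_k=s+\frac1m=|x|_*^2,\qquad X(t)=\sum_kx_k\xi_k(t),\qquad\hat p=\min(p,m).$$
Since $\omega_im\ge1$, we have $\omega_ip/(1+\omega_ip)\le\omega_i\hat p$. The quantity to be bounded is therefore at most
$$x_i\omega_i\int_{t_0}^1\mathsf E[U_i\hat p]\,dt.\tag{10}$$
In the first three steps we fix $t$.

*Step 1: high prices.* Fix $u\in(0,m]$, and put
$$c_k=\frac{x_k}{1+\omega_ku},\qquad Q=1-\sum_kc_k=u\sum_kc_k\omega_k.$$
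By (4), $p>u$ exactly when $\sum_kc_k\xi_k>Q$. Since $c_k\le x_k$ and $\sum_kc_k\le1$,
$$|c|_*^2\le\sum_kc_k\Big(x_k+\frac1m\Big)=\frac Qu.$$
Since $\omega_k\ge1/m$, we also have $Q\ge u/(m+u)\ge u/(2m)$. Chebyshev's inequality and (7) give
$$\Pr[p>u]\le\frac{\sigma^2}{uQ}\le\frac{2m\sigma^2}{u^2}.\tag{11}$$

*Step 2: low prices.* Let $L=\varepsilon^{-7/2}\le m$ and $\bar p=\min(p,L)$. Let $\omega^*=\max_k\omega_k$, so that $\omega^*\le\sqrt s+1/m\le2\sqrt W$.

If $p>0$, then $\sum_kx_kU_k/(1+\omega_k\bar p)\ge1$. Hence
$$X=\sum_kx_kU_k-1\ge\sum_kx_kU_k\frac{\omega_k\bar p}{1+\omega_k\bar p}\ge\frac{\bar p}{1+\omega^*L}\Big(W+\sum_kx_k\omega_k\xi_k\Big).$$
So, whether or not $p>0$,
$$\bar pW\le(1+\omega^*L)X^++L\Big|\sum_kx_k\omega_k\xi_k\Big|.$$
By (7), both $\omega^*\mathsf EX^+$ and $\mathsf E|\sum_kx_k\omega_k\xi_k|$ are at most $\omega^*\sigma\sqrt W\le2\sigma W$. Adding the integral of (11) over $[L,m]$ yields
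$$\mathsf E\hat p\le\frac{\mathsf EX^+}W+4L\sigma+\frac{2m\sigma^2}L.\tag{12}$$

*Step 3: the factor $U_i$.* By (11), $\mathsf E\hat p^2\le1+4m\sigma^2\ln m$. By (7), $\|\xi_i\|_2\le2\sigma$. The Cauchy–Schwarz inequality gives
$$\mathsf E[U_i\hat p]\le\mathsf E\hat p+2\sigma+4\sigma^2\sqrt{m\ln m}.\tag{13}$$

*Step 4: integration.* Times after $1-m^{-2}$ contribute at most $2/m$ to the integral in (10), because $\mathsf E[U_i\hat p]\le2m$. Over the remaining times,
$$\int\sigma\,dt=O(b^{-1/2})=O(\varepsilon^6),\qquad\int\sigma^2dt=O\Big(\frac{\varepsilon^{-1}+\ln m}b\Big)=O(\varepsilon^{11}).$$
So every term of (12) and (13) that involves $\sigma$ integrates to $O(\varepsilon^{5/2})$. Applying (8) to $X$, we get
$$\int_{t_0}^1\mathsf E[U_i\hat p]\,dt\le\frac{\sqrt s}{W\sqrt{2\pi b}}+O\Big(\sqrt{\frac\varepsilon{bW}}\Big)+O(\varepsilon^{5/2}).\tag{14}$$

Suppose $x_i\le\varepsilon$. Then $x_i\omega_i=\gamma(x_i)+x_i/m$. Since $W\ge2\sqrt{s/m}$ and $bW\ge1/(2\pi)$, the right side of (14) is at most $\alpha/2+O(\sqrt\varepsilon)$, as required.

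Suppose $x_i>\varepsilon$. Then $W\ge\varepsilon^2$, so the first two terms of (14) are $O(1/\sqrt{bW})=O(\varepsilon^5)$. Hence (10) is $O(\varepsilon^{5/2})=O(\sqrt\varepsilon)\gamma(x_i)$. ☐

### A.4. A Key Lemma and Its Proof

Probabilities are now unconditional. Let $v=\sum_{j\in A}\gamma(x_{ij})$, and note that $v\le\varepsilon q$.

**Lemma 6.** *There is an absolute constant $C_1$ such that, with $\alpha'=\alpha+C_1\sqrt\varepsilon$,*
$$\Pr[i\text{ receives no type in }A]\le e^{-q}\Big(1-\frac{q^2}{2b_i}-\frac v2+\frac{\alpha'}2\Big(v+\frac qm\Big)\Big).$$

*Proof.* If $i$ receives no type in $A$, then one of the following events occurs.

*(a) No type in $A$ is offered to $i$ in Phase I, and no slot of $i$ has its label in $A$.* Let $N'$ count the Phase I offers to $i$ from types outside $A$, and put $\theta=1-q/b_i$. By independence across types, Lemma 2, and $\theta^{(b_i-N')^+}\le\theta^{b_i-N'}$, this event has probability at most
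$$\prod_{j\in A}\Pr[N_{ij}=0]\cdot\theta^{b_i}\cdot\mathsf E\theta^{-N'}.$$
By Lemma 3(2), the logarithm of the first factor is at most $-t_0q-(1-O(\varepsilon))v/2$. That of the second is at most $-q-q^2/(2b_i)$. By Lemma 3(3) with $z=q/(b_i-q)$, that of the third is at most $t_0q+O(\varepsilon q^2/b_i)$. Since $v+q^2/b_i=O(\varepsilon)$, the product is at most
$$e^{-q}\Big(1-(1-O(\varepsilon))\Big(\frac v2+\frac{q^2}{2b_i}\Big)\Big).$$

*(b) No type in $A$ is offered to $i$ in Phase I, and a slot of $i$ with label in $A$ is lost.* The first worker of a type addressed to $i$ is always offered to $i$, so $\mathcal E$ holds. By (6) and Lemma 5, the probability is at most
$$e^{-q}\big(\alpha/2+O(\sqrt\varepsilon)\big)(v+q/m).$$

*(c) The first Phase I offer of some $j\in A$ is refused.* Then types other than $j$ make at least $b_i$ offers to $i$. By independence and Lemma 3, the probability is at most $\sum_{j\in A}x_{ij}\Pr[N_i\ge b_i]=O(q/b^2)$.

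Add the three bounds and use $q^2/b_i=O(q/m)$. ☐

### A.5. Proof of Theorem 2

Fix a pair $\lambda$ of task $i$ with $y_\lambda>0$. If $\sum_{j\in\mathcal N_\lambda}x_{ij}\le1$, take $A=\mathcal N_\lambda$. Otherwise let $A$ be a minimal subset of $\mathcal N_\lambda$ of mass at least one. In both cases $q\le2$ and $y_\lambda\le\min(1,q)$.

We have $v\ge q^2/\Delta$. If every $x_{ij}$ with $j\in A$ is at most $\varepsilon$, this is the Cauchy–Schwarz inequality. Otherwise $v\ge\varepsilon^2/5\ge4/m\ge q^2/\Delta$.

Our choice of $m$ gives $\alpha\le1-M^{-1/25}/2$, whereas $\sqrt\varepsilon=O(M^{-1/24})$. So $\alpha'\le1$ for large $M$, and the bound of Lemma 6 is non-increasing in $v$. Hence $\lambda$ is covered with probability at least
$$F(q):=1-e^{-q}(1-aq^2+a'q),\qquad a=\frac1{2b_i}+\frac{1-\alpha'}{2\Delta},\quad a'=\frac{\alpha'}{2m}.$$

Both $a$ and $a'$ are $O(1/M)$. The derivative of $(1-e^{-q})/q$ is at most $-(1-2/e)$ on $(0,1]$, and that of $1-e^{-q}$ is at least $e^{-2}$ on $[1,2]$. For large $M$, it follows that $F(q)/q$ decreases on $(0,1]$ and $F$ increases on $[1,2]$. Thus
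$$F(q)\ge F(1)\min(1,q)\ge\Big(1-\frac1e+\frac{a-a'}e\Big)y_\lambda.$$

Let $\alpha_0=\sqrt{M/(2\pi b)}$, so that $\alpha'=\alpha_0+O(M^{-1/25})$. Either $\Delta=M$ or $\alpha_0=1$, so $(1-\alpha_0)/\Delta=(1-\alpha_0)/M$. Therefore
$$a-a'=\frac1{2b_i}+\frac1{2M}-\frac{\alpha_0}M+O(M^{-26/25}),\qquad\frac{\alpha_0}M=\frac1{\sqrt{2\pi bM}}.$$
Use $b_i\le\bar b$, multiply by $w_\lambda$, and sum over $\lambda$. ☐

## B. Proof of Theorem 3

We have $(1-e^{-\tau})/\tau\le1-1/e+e^{-\Delta}$. By Theorem 2 there is a constant $M_1$ such that, for $M\ge M_1$, RP has CR at least
$$1-\frac1e+\frac{0.1}M>1-\frac1e+e^{-\Delta}.$$
This covers all $b,\Delta\ge M_1$. For each of the finitely many $\Delta<M_1$ we have $\rho(\Delta)>(1-e^{-\tau})/\tau$, so Theorem 1 applies once $b$ is large. This proves the first inequality.

For the second, let $H=h(1)\ge1$, let $K\sim\mathrm{Pois}(bH)$, and put
$$\phi=\frac{\mathsf E\min(K,b)}b=\int_0^H\Pr[\mathrm{Pois}(bu)<b]\,du.$$
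Integrating the equation for $h$ gives $1=(1-1/e)H+\phi/e$. Since $H\ge1$, we have $H-\phi=\mathsf E(K-b)^+/b=\Omega(b^{-1/2})$. Hence
$$\phi=1-(1-1/e)(H-\phi)=1-\Omega(b^{-1/2}).$$

Color each point of a rate-$b$ Poisson process on $[0,H]$ independently with probability $\tau/b$. By (3), $\tau\eta$ is the probability that one of the first $b$ points is colored. Jensen's inequality gives
$$\tau\eta=1-\mathsf E(1-\tau/b)^{\min(K,b)}\le1-(1-\tau/b)^{b\phi}=1-e^{-\tau}-\Omega(b^{-1/2})$$
for large $b$, uniformly over $\tau\in[1-1/e,1]$. ☐

## C. Proof of Theorem 4

Take $n$ types adjacent to all tasks. For every $d$-subset of these types, create one unit-weight skill possessed by exactly that subset. Adding isolated types lets $T\to\infty$. A task with $r$ workers covers at most the following fraction of the skills:
$$g(r)=1-\prod_{\ell=0}^{d-1}\Big(1-\frac r{n-\ell}\Big).$$

(1) Use one task, $d=\Delta$ and $n=\lfloor b\Delta/\tau\rfloor$. Then $x\equiv\tau/\Delta$ and $y\equiv\tau$ are feasible for LP⁺. Every policy earns at most a fraction $g(b)/\tau$ of this value, and $g(b)/\tau\to\rho(\Delta)$.

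(2) Assume $M\ge2$. Use $d=\lfloor M\rfloor$ tasks and $n=db$ types. Then $x\equiv1/d$ and $y\equiv1-e^{-d}$ are feasible for LP (1).

Any policy assigns at most $\min(\mathrm{Pois}(n),n)$ workers. This has mean $n(1-\zeta)$, where
$$\zeta=\Pr[\mathrm{Pois}(n)=n]=\frac1{\sqrt{2\pi bM}}+O(M^{-2}).$$
On $[0,b]$, the function $1-g$ is a product of nonnegative decreasing linear functions. So $g$ is increasing and concave there. By Jensen's inequality, the expected covered fraction is at most $g(b(1-\zeta))$.

For $0\le\ell<d$,
$$\frac{b(1-\zeta)}{n-\ell}=\frac{1-\zeta}d\Big(1+\frac\ell n+O(b^{-2})\Big).$$
Expanding each logarithm to second order and summing over $\ell$ gives
$$-\ln\big(1-g(b(1-\zeta))\big)=1-\zeta+\frac1{2b}+\frac1{2d}+O(M^{-2})=1+G(b,M)+O(M^{-2}).$$
Thus the expected covered fraction is at most $1-1/e+G(b,M)/e+O(M^{-2})$. Dividing by $1-e^{-d}$ changes only the error term. ☐
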